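# The Exact Learning Error of Private Byzantine-Resilient Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine attacks leave a residual error in decentralized learning. For private non-convex learning, Liu et al. bounded this error in terms of the data heterogeneity, the sampling variance, the privacy noise and the imbalance of the network. We determine its smallest possible value. Suppose that each normal agent has at most $b$ Byzantine in-neighbors, that the normal agents form a time-varying directed graph with edge expansion $h$, and that the heterogeneity is $\tau^2$. If $2b<h$, the optimal worst-case limiting squared gradient norm is exactly $b\tau^2/(h-b)$, whatever the dimension and the noise level. If $2b\ge h$, no algorithm guarantees both consensus and a finite error. The algorithm attaining the exact value uses exponentially long messages. For undirected graphs we also give a polynomial-time gossip algorithm whose error approaches $2b\tau^2/(h-2b)$ throughout the range $2b<h$. Both algorithms improve the error and the fault tolerance of the best robust gossip guarantee known to us. Finally, under a fixed concentrated geo-privacy budget, the joint cost of privacy and Byzantine resilience can be made independent of the dimension.

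## 1 INTRODUCTION

In decentralized distributed machine learning (DML), agents train a common model by exchanging messages with their neighbors. The exchange carries two risks. Byzantine agents can send arbitrary messages, and observers can infer training data from honest ones. The usual defense adds noise to the gradients and replaces averaging by a resilient aggregation rule.

Liu et al. [1] combined Gaussian noise with resilient vector consensus (RVC). Their main convergence theorem bounds the average squared gradient norm after $K$ stochastic gradients per agent by

$$O(K^{-1/2})+C_3\chi^2(\theta^2+\tau^2)+C_4d\sigma^2+C_5. \tag{1}$$

Here $d$ is the dimension, $\theta^2$ the sampling variance, $\tau^2$ the heterogeneity and $\sigma^2$ the noise variance. The factor $\chi$ measures the imbalance of mixing matrices that the attacker influences, and $C_5$ reflects the initial disagreement. The Byzantine fraction of every neighborhood must be below $1/(d+1)$. This paper determines how much residual error is unavoidable, and how many Byzantine neighbors can be tolerated, in terms of the graph alone.

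### 1.1 Related Work

We review four lines of work.

In **Byzantine-resilient server-worker DML**, the optimal error has the order of the Byzantine fraction times $\tau^2$, and momentum removes the contribution of the sampling variance [5, 6]. Refined upper and lower bounds appear in [7, 8].

In **Byzantine-resilient decentralized DML**, complete graphs are treated in [9, 10]. Our reduction of learning to averaging with large batches follows [9]. Sparse graphs have been handled by clipping or filtering [3, 4] and by total-variation penalties [11, 12, 13]. The closest result is due to Gaucher, Dieuleveut and Hendrikx [2], for fixed undirected graphs. Let $\mu_2$ and $\mu_{\max}$ be the extreme nonzero Laplacian eigenvalues of the normal subgraph. If $4b<\mu_2$, their implementable rule reaches consensus with squared bias at most

$$\frac{16\,b\,\mu_{\max}}{(\mu_2-4b)^2} \tag{2}$$

times the input variance [2, Corollary 3.4 and Theorem 4.1]. They show that $2b<\mu_2$ is necessary in the worst case, and reach this threshold with a rule that knows which neighbors are Byzantine.

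In **privacy-preserving Byzantine-resilient DML**, the decentralized bounds of [1, 14] contain a residual term due to the noise. With a server, Allouah et al. [15] showed that covariance-based aggregation removes the dimension from the interaction of privacy and resilience. Our Rule S carries their idea to sparse networks. User-level privacy with a trusted server is studied in [16].

From **fault-tolerant distributed computing** we borrow certified propagation [18], the midpoint rule [19], and the covering argument of [21]. Checking reported topology against an expansion assumption was used in [20] to estimate the size of a network. Gossip computation of trimmed means under data contamination appears in [22].

### 1.2 Main Contributions

Our bounds use the edge expansion $h$ defined in Section 2.1. On undirected graphs one can always take $h\ge\mu_2$, and $h$ can be much larger.

- We show that the optimal limiting error is exactly $b\tau^2/(h-b)$ and that the condition $2b<h$ cannot be relaxed (Theorems 2 and 3). The upper bound allows unbalanced, time-varying directed graphs.
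- For undirected graphs we give a polynomial-time rule that replaces (2) by a coefficient arbitrarily close to $2b/(h-2b)$. This is smaller by a factor of at least $8\mu_{\max}/\mu_2$, and it holds for at least twice the range of $b$ (Theorem 1).
- We derive a privacy-accuracy trade-off for a fixed privacy budget in which $d$ does not multiply the Byzantine term (Corollary 2).

Under the assumptions of [1] itself, Theorem 2 also removes every residual term of (1) except the one in $\chi^2\tau^2$ (Remark 3).

Section 2 describes the model and the algorithms. Section 3 contains the analysis, Section 4 gives examples, and Section 5 concludes.

**Basic Notations:** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathrm S}$ for the spectral norm. For a finite family $y=(y_j)_{j\in\mathcal H}$ in $\mathbb R^d$ with mean $\bar y$, let

$$s(y)^2=\frac1{|\mathcal H|}\sum_j\|y_j-\bar y\|^2,\qquad s_{\rm op}(y)^2=\max_{\|v\|=1}\frac1{|\mathcal H|}\sum_j\langle v,y_j-\bar y\rangle^2 .$$

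Both $s$ and $s_{\rm op}$ are seminorms, and $s_{\rm op}\le s$.

For scalars and $0\le q<1$, the *one-sided trimmed means* $m_q^-(y)$ and $m_q^+(y)$ are the minimum and maximum of $\sum_j\pi_jy_j$ over probability vectors with $\pi_j\le 1/((1-q)|\mathcal H|)$. They are monotone in $y$ and commute with nondecreasing affine maps. The minimum is attained by filling the smallest entries first.

As in [1], the distance $\|\mathcal D-\mathcal D'\|$ between datasets of equal size is the largest distance between corresponding records.

**Definition 1** (Concentrated geo-privacy [17]). A mechanism $\mathcal M$ is $\rho$-CGP if $D_\alpha(\mathcal M(\mathcal D)\,\|\,\mathcal M(\mathcal D'))\le\alpha\rho\|\mathcal D-\mathcal D'\|^2$ for all $\mathcal D,\mathcal D'$ and $\alpha>1$, where $D_\alpha$ is the Rényi divergence.

## 2 PROBLEM FORMULATION

### 2.1 Network Model

There are $n$ agents. An unknown set $\mathcal H$ of $\bar n\ge2$ agents is normal, and the others are Byzantine. Communication is synchronous. In round $t$, agent $i$ hears from agent $j$ if the link has weight $w_{ij}(t)>0$. Unweighted graphs have weights in $\{0,1\}$.

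An execution is *admissible* if, in every round,

$$\sum_{j\notin\mathcal H}w_{ij}(t)\le b\quad\text{for all } i\in\mathcal H, \tag{3}$$

$$\sum_{i\in A}\ \sum_{j\in\mathcal H\setminus A}w_{ij}(t)\ge h\,\frac{|A|\,|\mathcal H\setminus A|}{\bar n}\quad\text{for all } A\subseteq\mathcal H. \tag{4}$$

For symmetric weights, (4) holds with $h=\mu_2$, as one sees by evaluating the Laplacian form on the indicator of $A$. We set

$$\varepsilon=\frac bh,\qquad \kappa_*=\frac{\varepsilon}{1-\varepsilon}=\frac b{h-b}.$$

Each agent knows $n$, $b$, $h$, and the identities and weights of its current in-neighbors. It does not know the rest of the graph, and there are no signatures. Byzantine agents may collude and send different messages to different neighbors. Their messages and the graphs may depend on the entire past. A missing or malformed message is replaced by a default value.

The privacy attacker sees every message. In the privacy analysis, other parties and the graphs depend on the dataset of an agent only through the messages that agent sends.

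### 2.2 Decentralized DML and Algorithm Design

Agent $i$ has the loss $f_i(x)=\mathbb E_\xi f_i(x;\xi)$, where $\xi$ is a random mini-batch from its dataset $\mathcal D_i$. The objective is $f=\bar n^{-1}\sum_{i\in\mathcal H}f_i$, and $L$ denotes a smoothness constant. An *aggregation rule* $\mathcal R$ is a protocol that turns inputs $y=(y_i)_{i\in\mathcal H}$ into outputs $(z_i)_{i\in\mathcal H}$.

**Algorithm 1.** All agents start from a public point $x_0$ and use the step size $\gamma=1/(2L)$. For $k=0,\dots,T-1$, each normal agent $i$ performs two phases.

1. *Local SGD phase.* Draw mini-batches $\xi_1,\dots,\xi_B$ and noises $\eta_1,\dots,\eta_B\sim N(0,\sigma^2I_d)$, and set
$$y_i=x_i(k)-\frac\gamma B\sum_{l=1}^B\big[\nabla f_i(x_i(k);\xi_l)+\eta_l\big].$$
2. *Aggregation phase.* Run $\mathcal R$ with input $y_i$, and let $x_i(k+1)$ be the output.

The result is $\hat x_i=x_i(\hat k)$, where $\hat k$ is a common uniform index in $\{0,\dots,T-1\}$, independent of the run.

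Each agent computes $K=TB$ stochastic gradients, each perturbed as in [1].

**Definition 2.** A rule is *$(\kappa,\delta)$-accurate* if, for all inputs, all attacks and all $i,j\in\mathcal H$,

$$\|z_i-\bar y\|^2\le\kappa\,s(y)^2,\qquad\|z_i-z_j\|\le\delta\,s(y).$$

It is *spectrally $(\kappa,\delta)$-accurate* if the first inequality holds with $s_{\rm op}$ in place of $s$.

### 2.3 Aggregation Algorithms

We use three scalar subroutines. On vectors they run in all coordinates in parallel.

**MAX and MIN.** For $n$ rounds, agent $i$ sends its value $u_i$ and replaces it by $\max\{u_i,c_i\}$. Here $c_i$ is the largest number such that the in-neighbors reporting at least $c_i$ have total weight greater than $b$, or $-\infty$ if there is none. MIN is symmetric.

**AGREE$_J$.** Repeat $J$ times: run MAX and MIN from the current values, and move to the midpoint of the two results.

**COUNT.** This subroutine is for undirected graphs with a known bound $W\ge\sum_jw_{ij}(t)$. It has a parameter $0<\beta<\frac12-\varepsilon$. Starting from bits $u_i(0)$, run $R=\lfloor nW/(h\beta)\rfloor+1$ rounds of

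$$u_i(t+1)=u_i(t)+\frac1{hR}\sum_jw_{ij}(t)\operatorname{sign}\big(u_j(t)-u_i(t)\big). \tag{5}$$

For Byzantine $j$, the value $u_j(t)$ is whatever $j$ reports to $i$.

We now define three rules, each with a parameter $0<\delta<1$.

**Rule E (exact).** The initial *view* of agent $i$ is $(i,y_i)$. For $n$ rounds, the agent sends its view and appends to it the senders, weights and messages that it receives.

A *candidate* for $i$ is the family $y'=(y'_j)_{j\in\mathcal H'}$ of normal inputs of any admissible execution in which $i$ is normal and ends with the same view. In each coordinate, agent $i$ takes the maximum of $m_\varepsilon^-(y')$ over its candidates. The agents then run AGREE$_J$ with $2^{1-J}\le\delta$.

**Rule S (spectral).** Each agent finds its candidates as above and takes the mean $\hat y_i$ of a candidate with the least $s_{\rm op}$. The agents then apply Rule E, with parameter $\delta/2$, to $(\hat y_i)$.

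**Rule G (gossip).** Let $q=2(\varepsilon+\beta)$ and $M=\lceil3\sqrt{2n}/\beta\rceil$. Let $\varphi(p)$ be the projection of $(p-q/2)/(1-q)$ onto $[0,1]$. In each coordinate:

1. Run MIN and MAX on the inputs. Apply AGREE$_J$ with $2^J\ge M$ to each of the two results, obtaining $a_i^-$ and $a_i^+$.
2. Form the grid $g_{i,m}=a_i^-+\frac mM(a_i^+-a_i^-)$, $0\le m\le M$. Let $k_i$ be the index of a grid point nearest to $y_i$.
3. For $m=1,\dots,M$, run COUNT on the bits $\mathbf 1\{k_i\ge m\}$, obtaining $\hat p_{i,m}$.
4. Set $\hat z_i=a_i^-+\frac{a_i^+-a_i^-}M\sum_{m=1}^M\varphi(\hat p_{i,m})$, and run AGREE$_J$ on these values with $2^{-J}\sqrt{2n}\le\delta$.

None of the rules needs to know $\tau$, $\theta$ or the scale of its inputs.

## 3 MAIN RESULTS

We analyze consensus, then convergence and its optimality, and finally privacy. We begin with a standard resilience inequality (cf. [23]).

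**Lemma 1.** For scalars, $|m_q^\pm(y)-\bar y|\le\sqrt{q/(1-q)}\;s(y)$.

*Proof.* A feasible $\pi$ satisfies
$$\sum_j\Big(\pi_j-\frac1{\bar n}\Big)^2=\sum_j\pi_j^2-\frac1{\bar n}\le\frac{q}{(1-q)\bar n}.$$
Apply the Cauchy–Schwarz inequality to $\sum_j(\pi_j-1/\bar n)(y_j-\bar y)$. ∎

**Assumption 1** (Lower bound). $f(x_0)-\inf f\le F$ for some finite $F>0$.

**Assumption 2** (Smoothness). Each $\nabla f_i$, $i\in\mathcal H$, is $L$-Lipschitz.

**Assumption 3** (Bounded variance). Stochastic gradients are unbiased. For all $x$ and $i\in\mathcal H$,
$$\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\theta^2,\qquad\frac1{\bar n}\sum_{j\in\mathcal H}\|\nabla f_j(x)-\nabla f(x)\|^2\le\tau^2 .$$

**Assumption 4** (Independent sampling). Mini-batches and noises are independent of each other and of the past.

**Assumption 5** (Network). The execution is admissible and $0<2b<h$.

**Assumption 6** (Lipschitz dependence on data). $\|\nabla f_i(x;\xi)-\nabla f_i(x;\xi')\|\le L'\|\xi-\xi'\|$.

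**Remark 1.** Assumptions 1–4 and 6 are those of [1]. Assumption 5 replaces the $1/(d+1)$ condition and the contraction hypothesis on the mixing matrices made there. It involves neither the dimension nor the attacker's messages.

### 3.1 Consensus Analysis

Assumption 5 holds throughout this subsection. Inputs and outputs always refer to normal agents.

**Lemma 2.**

(a) Each output of MAX lies between the smallest and largest input, and at most $\varepsilon\bar n$ inputs exceed it. In particular, it is at least any median of the inputs. The symmetric statements hold for MIN.

(b) The outputs of AGREE$_J$ lie between the smallest and largest input. Their range is at most $2^{-J}$ times the range of the inputs.

*Proof.* (a) By (3), a set of senders with weight greater than $b$ contains a normal agent. So the largest normal value never increases. No value ever decreases.

Suppose that more than $\varepsilon\bar n$ inputs are at least $c$. Let $A$ be the set of normal agents whose current value is below $c$. If $A\neq\emptyset$, then by (4) it receives weight greater than $h\varepsilon|A|=b|A|$ from $\mathcal H\setminus A$. Hence some agent leaves $A$ in that round, and $A$ is empty after $n$ rounds.

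If more than $\varepsilon\bar n$ inputs exceeded some output, taking $c$ to be the smallest of them would give a contradiction. The claim about medians follows from $\varepsilon<1/2$.

(b) Let the current values have minimum $u^-$, maximum $u^+$ and median $c$. By (a), MIN returns values in $[u^-,c]$ and MAX returns values in $[c,u^+]$. Every midpoint lies in $[(u^-+c)/2,(u^++c)/2]$, a subinterval of half the length. ∎

The next lemma is the source of the exact constant.

**Lemma 3.** Let $(y_j)_{j\in\mathcal H}$ and $(y'_j)_{j\in\mathcal H'}$ be candidates for the same view of agent $i$. They coincide on a set $A\subseteq\mathcal H\cap\mathcal H'$ with
$$|A|\ge(1-\varepsilon)\max\{|\mathcal H|,|\mathcal H'|\}.$$
If $\mathcal H=\mathcal H'$, they are equal.

*Proof.* Take the two corresponding executions. Let $A_t$ be the set of agents that are normal in both and have the same view in both after $t$ rounds. A view contains the earlier views of its owner, so
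$$A_0\supseteq A_1\supseteq\dots\supseteq A_n\ni i.$$
These $n+1$ sets have sizes in $\{1,\dots,n\}$. Hence $A_{t-1}=A_t=:A$ for some $t$. The inputs coincide on $A$.

Each $j\in A$ has the same senders, weights and messages in round $t$ of both executions. If one of its senders is normal in both, that sender's message is its view in both, so the sender lies in $A_{t-1}=A$. Thus every sender to $j$ from $\mathcal H\setminus A$ is Byzantine in the second execution.

Apply (4) in the first execution and (3) in the second:

$$h\,\frac{|A|\,|\mathcal H\setminus A|}{|\mathcal H|}\le\sum_{j\in A}\sum_{l\in\mathcal H\setminus A}w_{jl}(t)\le b|A| .$$

So $|\mathcal H\setminus A|\le\varepsilon|\mathcal H|$, and the same holds for $\mathcal H'$ by symmetry. If $\mathcal H=\mathcal H'$, the middle sum is zero, which forces $A=\mathcal H$. ∎

An agent therefore has at most $2^n$ candidates, and the true family is among them. So Rules E and S are well defined.

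The iteration (5) is the total-variation dynamics used in [11, 12]. We analyze it by bounding all subset sums at once, in the spirit of [24].

**Lemma 4.** If a fraction $p$ of the input bits equal $1$, every output of COUNT is within $\varepsilon+\beta$ of $p$.

*Proof.* Put $c_t=p+\varepsilon t/R$ and $\lambda_t=1+\beta-t/R$. For $S\subseteq\mathcal H$ with $|S|=k$, define

$$\Phi_t(S)=\sum_{i\in S}u_i(t)-kc_t-\lambda_t\frac{k(\bar n-k)}{\bar n}.$$

We show by induction on $t\le R$ that $\Phi_t(S)\le0$ for all $S$. At $t=0$ this follows from $\min\{x,p\}\le xp+x(1-x)$ with $x=k/\bar n$.

Let $S$ maximize $\Phi_{t+1}$, and take $i\in S$ and $j\in\mathcal H\setminus S$. Neither removing $i$ nor adding $j$ increases $\Phi_{t+1}$, so

$$u_i(t+1)\ge c_{t+1}+\lambda_{t+1}\frac{\bar n-2k+1}{\bar n},\qquad u_j(t+1)\le c_{t+1}+\lambda_{t+1}\frac{\bar n-2k-1}{\bar n}.$$

Hence $u_i(t+1)-u_j(t+1)\ge2\beta/n>2W/(hR)$. A value moves by at most $W/(hR)$ in one round, so $u_i(t)>u_j(t)$.

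Now sum (5) over $S$. Links inside $S$ cancel by symmetry. Every link between $S$ and $\mathcal H\setminus S$ contributes with sign $-1$. Byzantine links have total weight at most $bk$. By (4),

$$\sum_{i\in S}u_i(t+1)\le\sum_{i\in S}u_i(t)-\frac{k(\bar n-k)}{R\bar n}+\frac{\varepsilon k}R .$$

This also holds when $S=\emptyset$ or $S=\mathcal H$. It says that $\Phi_{t+1}(S)\le\Phi_t(S)\le0$, which completes the induction.

Taking $S=\{i\}$ and $t=R$ gives $u_i(R)\le p+\varepsilon+\beta$. The same argument for $1-u_i$ gives the lower bound. ∎

**Theorem 1** (Consensus). Under Assumption 5:

(a) Rule E is $(\kappa_*,\delta)$-accurate and takes $O(n\log(2/\delta))$ rounds.

(b) Rule S is spectrally $(16\kappa_*,\delta)$-accurate and takes $O(n\log(2/\delta))$ rounds.

(c) On undirected graphs, Rule G is $(\kappa_\beta,\delta)$-accurate, where
$$\kappa_\beta=\Big(\sqrt{\tfrac q{1-q}}+\beta\Big)^2\longrightarrow\frac{2b}{h-2b}\quad\text{as }\beta\to0 .$$
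It takes $O\big(n^{3/2}W/(h\beta^2)+n\log(n/\delta)\big)$ rounds. In each round an agent broadcasts one vector in $\mathbb R^d$.

*Proof.* (a) Fix a coordinate. Let $y$ be the true family, $y'$ any candidate, and $A$ the set given by Lemma 3. The uniform distribution on $A$ is feasible in the definitions of both $m_\varepsilon^-(y')$ and $m_\varepsilon^+(y)$. Writing $\bar y_A$ for the common mean on $A$, we get

$$m_\varepsilon^-(y')\le\bar y_A\le m_\varepsilon^+(y).$$

Since $y$ is itself a candidate, every agent selects a value in $[m_\varepsilon^-(y),m_\varepsilon^+(y)]$. By Lemma 1, this interval lies within $\sqrt{\kappa_*}\,s(y)$ of $\bar y$. Its length is at most $2s(y)$, because $\kappa_*<1$. By Lemma 2(b), the outputs remain in the interval and differ by at most $\delta s(y)$. Squaring and summing over the coordinates proves (a).

(b) Let $y'$ be the candidate chosen by agent $i$, and let $A$ be as above. Lemma 1, applied to every one-dimensional projection, gives
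$$\|\bar y_A-\bar y\|\le\sqrt{\kappa_*}\,s_{\rm op}(y),\qquad\|\bar y_A-\hat y_i\|\le\sqrt{\kappa_*}\,s_{\rm op}(y').$$
Since $s_{\rm op}(y')\le s_{\rm op}(y)$, every $\hat y_i$ lies within $r=2\sqrt{\kappa_*}\,s_{\rm op}(y)$ of $\bar y$. So does their mean, and $s(\hat y)\le r\le2s(y)$. Part (a) then gives $\|z_i-\bar y\|\le2r$ and $\|z_i-z_j\|\le\delta s(y)$.

(c) Fix a coordinate and let $r=\max_jy_j-\min_jy_j$, so that $r\le\sqrt{2n}\,s(y)$. Lemma 2 gives three facts for all $i,j\in\mathcal H$:

- $\min y\le a_i^-\le a_i^+\le\max y$;
- $|a_i^\pm-a_j^\pm|\le r/M$;
- at most $\varepsilon\bar n$ inputs lie above $a_i^+$, and at most $\varepsilon\bar n$ lie below $a_i^-$.

Let $p_m$ be the fraction of normal agents with $k_j\ge m$. Lemma 4 gives $|\hat p_{i,m}-p_m|\le q/2$. Since $\varphi$ is nondecreasing,

$$\frac{\max\{p_m-q,0\}}{1-q}\le\varphi(\hat p_{i,m})\le\min\Big\{1,\frac{p_m}{1-q}\Big\}.$$

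The left side is the mass that the minimizing $\pi$ for $m_q^-((k_j)_j)$ places on $\{j:k_j\ge m\}$. The right side is the corresponding mass for $m_q^+$. Summing over $m$ shows that $\sum_m\varphi(\hat p_{i,m})$ lies between these two trimmed means. Fix $i$ and put $\tilde y_j=g_{i,k_j}$. After an affine change of variable,

$$m_q^-(\tilde y)\le\hat z_i\le m_q^+(\tilde y). \tag{6}$$

Let $\Pi_j$ be the projection onto $[a_j^-,a_j^+]$. Then

$$|\tilde y_j-\Pi_iy_j|\le|g_{i,k_j}-g_{j,k_j}|+|g_{j,k_j}-\Pi_jy_j|+|\Pi_jy_j-\Pi_iy_j|\le\frac{3r}M\le\beta s(y).$$

In particular, $\tilde y_j\ge\min\{y_j,a_i^+\}-\beta s(y)$. Lowering the entries above $a_i^+$ to $a_i^+$ does not change $m_q^-(y)$, because there are at most $\varepsilon\bar n\le q\bar n$ of them and they receive no weight. So (6) gives $\hat z_i\ge m_q^-(y)-\beta s(y)$. Symmetrically, $\hat z_i\le m_q^+(y)+\beta s(y)$.

Lemma 1 now yields $|\hat z_i-\bar y|\le\sqrt{\kappa_\beta}\,s(y)$. The values $\hat z_i$ have range at most $r$. The final agreement preserves the error bound and reduces the range to at most $\delta s(y)$. Summing squares over the coordinates proves the claim. The round counts follow from the definitions. ∎

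**Remark 2.** Views can be exponentially long, and the candidates are found by exhaustive search over $\mathcal H'$. The search is finite: given $\mathcal H'$, the view fixes the causal past of agent $i$, and the other normal links may be given arbitrarily large weights. Rules E and S thus establish what is achievable but are not efficient. Rule G runs in polynomial time, although its round bound is larger than that of [2].

### 3.2 Convergence Analysis

**Theorem 2** (Convergence). Let Assumptions 1–4 hold, and let $\mathcal R$ be $(\kappa,\delta)$-accurate with $\delta\le1/3$. Put
$$\kappa'=\kappa+18\delta(1+\kappa),\qquad \nu^2=\frac{\theta^2+d\sigma^2}B.$$
Then, for all $i,j\in\mathcal H$,

$$\mathbb E\|\nabla f(\hat x_i)\|^2\le\kappa'\tau^2+\frac{4LF}T+\Big(\kappa'+\frac1{\bar n}\Big)\nu^2,\qquad\mathbb E\|\hat x_i-\hat x_j\|^2\le\frac{\delta^2(\tau^2+\nu^2)}{L^2}. \tag{7}$$

If $\mathcal R$ is spectrally $(\kappa,\delta)$-accurate and $36(1+\kappa)d\delta^2\le\kappa$, then also

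$$\mathbb E\|\nabla f(\hat x_i)\|^2\le5\kappa\tau^2+\frac{4LF}T+\frac{\nu^2}{\bar n}+\frac\kappa B\Big[5\theta^2+13\Big(1+\frac d{\bar n}\Big)\sigma^2\Big]. \tag{8}$$

*Proof.* Fix $i$ and $k$. Write $x=x_i(k)$, $\Delta_k=\max_{j,l\in\mathcal H}\|x_j(k)-x_l(k)\|$ and $V^2=\tau^2+\nu^2$. For a random quantity $X$, let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

Let $\omega_j$ be the averaged noisy gradient of agent $j$ minus $\nabla f_j(x_j(k))$. Given the past, the $\omega_j$ are independent and centered, with second moment at most $\nu^2$. Put $v_j=\nabla f_j(x)+\omega_j$. Assumptions 2 and 3 give

$$y_j=x-\gamma v_j+r_j,\qquad\|r_j\|\le(1+\gamma L)\Delta_k=\tfrac32\Delta_k,\qquad\mathbb E\,s(v)^2\le V^2 .$$

We first bound the disagreement. Accuracy gives $\Delta_{k+1}\le\delta\big(\gamma s(v)+\frac32\Delta_k\big)$. Since $\Delta_0=0$ and $\delta\le1/3$, induction yields $\|\Delta_k\|_{L^2}\le2\delta\gamma V$. This proves the second inequality in (7).

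Next, define the aggregation error $e$ by
$$x_i(k+1)=x-\gamma\big(\nabla f(x)+\bar\omega+e\big).$$
Then $\gamma e=\bar y-z_i-\bar r$, so $\gamma\|e\|\le\gamma\sqrt\kappa\,s(v)+\frac32(1+\sqrt\kappa)\Delta_k$. Therefore

$$\|e\|_{L^2}\le\sqrt\kappa\,\|s(v)\|_{L^2}+3\delta(1+\sqrt\kappa)V. \tag{9}$$

Squaring and using $\delta\le1/3$ gives $\mathbb E\|e\|^2\le\big(\kappa+9\delta(1+\sqrt\kappa)^2\big)V^2\le\kappa'V^2$.

Let $g=\nabla f(x)$. Smoothness and $L\gamma^2=\gamma/2$ give

$$\begin{aligned}f(x_i(k+1))&\le f(x)-\gamma\langle g,g+e+\bar\omega\rangle+\tfrac\gamma2\|g+e\|^2+\tfrac\gamma2\|\bar\omega\|^2\\&=f(x)-\gamma\langle g,\bar\omega\rangle+\tfrac\gamma2\big(\|e\|^2+\|\bar\omega\|^2-\|g\|^2\big).\end{aligned}$$

We have $\mathbb E\langle g,\bar\omega\rangle=0$ and $\mathbb E\|\bar\omega\|^2\le\nu^2/\bar n$. Summing over $k$,

$$\mathbb E\|\nabla f(\hat x_i)\|^2\le\frac{4LF}T+\frac{\nu^2}{\bar n}+\max_k\mathbb E\|e\|^2 . \tag{10}$$

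This proves (7).

For a spectrally accurate rule, (9) holds with $s_{\rm op}(v)$ in place of $s(v)$. An $\bar n\times d$ standard Gaussian matrix $G$ satisfies $\mathbb E\|G\|_{\mathrm S}\le\sqrt{\bar n}+\sqrt d$ [25], and $\operatorname{Var}\|G\|_{\mathrm S}\le1$ by the Gaussian Poincaré inequality. So $\mathbb E\|G\|_{\mathrm S}^2\le3(\bar n+d)$. Separating the Gaussian part of $v$ from the rest gives

$$\mathbb E\,s_{\rm op}(v)^2\le2\Big(\tau^2+\frac{\theta^2}B\Big)+6\Big(1+\frac d{\bar n}\Big)\frac{\sigma^2}B .$$

By (9) and the condition on $\delta$, we have $\mathbb E\|e\|^2\le2\kappa\,\mathbb E\,s_{\rm op}(v)^2+\kappa V^2/d$. Substituting into (10) proves (8). ∎

Theorems 1 and 2 combine to give our main bound.

**Corollary 1.** Let Assumptions 1–5 hold, and let $K\ge9$ be a square. Run Algorithm 1 with Rule E, $T=B=\sqrt K$ and $\delta=1/\sqrt K$. Then every normal agent satisfies

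$$\mathbb E\|\nabla f(\hat x_i)\|^2\le\frac b{h-b}\,\tau^2+\frac{4LF+36\tau^2+\big(\kappa_*+\frac1{\bar n}+\frac{36}{\sqrt K}\big)(\theta^2+d\sigma^2)}{\sqrt K}.$$

The mean squared disagreement is $O(1/K)$, and there are $O(n\sqrt K\log K)$ communication rounds. On undirected graphs, Rule G with the same parameters gives the bound $\kappa_\beta\tau^2+O(K^{-1/2})$.

**Remark 3.** Theorem 2 also applies under the network assumptions of [1], in place of Assumption 5. There, one RVC step multiplies the normal values by a row-stochastic matrix $\mathbf M$ with
$$\|(I-\tfrac1{\bar n}\mathbf 1\mathbf 1^\top)\mathbf M\|_{\mathrm S}^2\le\mu<1,\qquad\tfrac1{\bar n}\|\mathbf M^\top\mathbf 1-\mathbf 1\|^2\le\chi^2.$$
Such a step multiplies $s$ by at most $\sqrt\mu$. It moves the mean by at most $\chi s$, by the Cauchy–Schwarz inequality. Thus $R$ steps with $2\sqrt n\,\mu^{R/2}\le\delta$ form a $\big((\chi/(1-\sqrt\mu)+\delta)^2,\delta\big)$-accurate rule. With the parameters of Corollary 1, the bound (1) improves to
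$$\frac{\chi^2\tau^2}{(1-\sqrt\mu)^2}+O(K^{-1/2}).$$
The residual terms in $\theta^2$ and $\sigma^2$ disappear because of batching, and $C_5$ disappears because of the common initial point.

### 3.3 Optimality

The next theorem covers all randomized algorithms, with unlimited communication, exact gradients and no privacy constraint. Part (a) adapts the indistinguishability argument of [5, 6] to sparse graphs. Part (b) uses the covering argument of [21].

**Theorem 3** (Lower bounds).

(a) Let $0<b<h$ be integers. There is a fixed undirected unweighted graph with the following property. For every algorithm, some admissible instance on this graph has $\mu_2=h$, satisfies Assumptions 1–4, and has a normal agent $i$ with
$$\mathbb E\|\nabla f(\hat x_i)\|^2\ge\frac b{h-b}\,\tau^2 .$$

(b) Let $0<h\le2b$, $\tau>0$ and $C<\infty$. No algorithm guarantees, on all admissible instances satisfying Assumptions 1–4 and for all normal $i,j$, both
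$$\limsup_{K\to\infty}\mathbb E\|\nabla f(\hat x_i)\|^2\le C\qquad\text{and}\qquad\lim_{K\to\infty}\mathbb E\|\hat x_i-\hat x_j\|^2=0.$$

*Proof.* Fix a unit vector $u$.

(a) Let $m\ge h$. Take three cliques $A$, $S^+$ and $S^-$, of sizes $(h-b)m$, $bm$ and $bm$. Join $A$ to $S^+$ by $m$ disjoint copies of the complete bipartite graph $K_{h-b,\,b}$, and join $A$ to $S^-$ in the same way. In instance $\pm$, the normal set is $A\cup S^\pm$. Condition (3) holds in both instances.

The Laplacian of the normal subgraph preserves the space of vectors that are constant on each of its two parts. Its eigenvalues there are $0$ and $b+(h-b)=h$. On the orthogonal complement, the cliques alone make its quadratic form at least $h$ times the squared norm. So $\mu_2=h$, and (4) holds.

Let $a=\tau/\sqrt{\varepsilon(1-\varepsilon)}$. Give the agents in $A$ the loss $\frac L2\|x\|^2$, and those in $S^\pm$ the loss $\frac L2\|x\|^2\pm a\langle u,x\rangle$. In instance $\pm$, the heterogeneity is $\varepsilon(1-\varepsilon)a^2=\tau^2$, and $\nabla f(x)=Lx\pm\varepsilon au$.

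Let the Byzantine agents follow the algorithm with their assigned losses. The output of an agent $i\in A$ then has the same law in both instances. The claim follows from

$$\tfrac12\|L\hat x_i+\varepsilon au\|^2+\tfrac12\|L\hat x_i-\varepsilon au\|^2\ge\varepsilon^2a^2=\kappa_*\tau^2 .$$

(b) Consider a triangle with all weights equal to $b$ and one Byzantine agent. It is admissible because $h\le2b$.

Arrange processes $0,\dots,m+1$ on a path. Process $j$ runs the code of agent $j\bmod3$ with the loss $\frac L2\|x\|^2+2j\tau\langle u,x\rangle$. The two end processes receive nothing from their missing neighbors.

Each pair $(j,j+1)$ behaves as the two normal agents of a triangle whose Byzantine agent simulates the rest of the path. That instance has heterogeneity $\tau^2$ and gradient $Lx+(2j+1)\tau u$. The consensus guarantee, applied along the path, gives $\|\hat x_0-\hat x_m\|_{L^2}\to0$. On the other hand,

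$$2m\tau\le\|L\hat x_0+\tau u\|_{L^2}+L\|\hat x_0-\hat x_m\|_{L^2}+\|L\hat x_m+(2m+1)\tau u\|_{L^2}.$$

Letting $K\to\infty$ gives $m\tau\le\sqrt C$, which fails for large $m$. ∎

**Remark 4.** Scaling the weights extends (a) to every rational $b/h$, and approximating $b$ from below gives the same worst-case supremum for real ratios. The cliques may be replaced by any graphs with algebraic connectivity at least $h$, such as expanders of degree $O(h)$. Together with Corollary 1, this shows that **the optimal worst-case limiting error is exactly $b\tau^2/(h-b)$ whenever $2b<h$.** The same value is optimal over the class of [2], which consists of fixed undirected graphs with $\mu_2\ge h$.

### 3.4 Privacy Guarantee

**Theorem 4** (Privacy). Under Assumptions 4 and 6, for any aggregation rule, the transcript of Algorithm 1 is $\rho$-CGP with respect to each $\mathcal D_i$, $i\in\mathcal H$, where
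$$\rho=\frac{KL'^2}{2\sigma^2}.$$

*Proof.* Condition on all randomness except the Gaussian noise of agent $i$. This includes its batch indices, whose law is the same for $\mathcal D_i$ and $\mathcal D_i'$. The transcript is then a function of the $K$ noisy gradients of agent $i$.

Given the earlier noisy gradients, the next one is Gaussian with covariance $\sigma^2I_d$. Its means under the two datasets differ by at most $L'\|\mathcal D_i-\mathcal D_i'\|$. Its Rényi divergence of order $\alpha$ is therefore at most $\alpha L'^2\|\mathcal D_i-\mathcal D_i'\|^2/(2\sigma^2)$. Such bounds add under adaptive composition and are preserved by post-processing [26]. ∎

**Remark 5.** Theorem 3 of [1] states a bound proportional to the squared sampling rate. No such factor is available for the distance used there and here. Take $f_i(x;\xi)=\frac12\|x-\xi\|^2$, with all records equal to $0$ in one dataset and to $u$ in the other. Every gradient then shifts by $u$, whatever the sampling rate. An observer of all messages obtains the divergence $\alpha K\|u\|^2/(2\sigma^2)$, which matches Theorem 4.

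### 3.5 Trade-off between Privacy and Accuracy

Corollary 1, like (1), keeps $\sigma$ fixed, so the privacy cost grows with $K$. We now fix the budget instead.

**Corollary 2.** Let Assumptions 1–6 hold, fix $\rho>0$, and put $\psi=\kappa_*+d/\bar n$. Run Algorithm 1 with Rule S, with $\delta$ as required for (8), and with

$$T=\Big\lceil\sqrt{LF\rho/(\psi L'^2)}\Big\rceil,\qquad\sigma^2=\frac{TBL'^2}{2\rho}.$$

The algorithm is $\rho$-CGP for every $B$. With an absolute implied constant,

$$\mathbb E\|\nabla f(\hat x_i)\|^2=O\Big(\kappa_*\tau^2+L'\sqrt{\frac{\psi LF}\rho}+\frac{\psi L'^2}\rho+\frac{\theta^2}B\Big).$$

*Proof.* Privacy follows from Theorem 4. Apply (8) with $\kappa=16\kappa_*<16$ and $\sigma^2/B=TL'^2/(2\rho)$. The right side is
$$O\Big(\kappa_*\tau^2+\frac{LF}T+\frac{\psi TL'^2}\rho+\frac{\theta^2}B\Big).$$
Substituting $T$ gives the claim. ∎

The last term can be made arbitrarily small at no privacy cost. The factor $\psi$ has the same form as in the server-based bounds of [15], with $b/(h-b)$ in place of the global Byzantine fraction. For Rules E and G, the same calculation from (7) gives $\psi=d(\kappa'+1/\bar n)$. We do not claim that the dependence on $\rho$ is optimal.

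## 4 EXAMPLES

We compare the guarantees analytically on two families of graphs.

**Complete graphs.** With at most $b$ Byzantine agents among $n$, we may take $h=n-b$. Assumption 5 becomes the classical condition $3b<n$, whereas [1] requires $(d+1)b<n-1$. Rule E has $\kappa_*=b/(n-2b)$. This equals the lower bound for aggregation by a trusted server [6].

**Rings of clusters.** Arrange the normal agents in $\ell\ge4$ groups of size $m$ around a cycle, and join adjacent groups completely. This graph is edge-transitive, with $\bar nm$ edges and diameter at most $\ell/2$.

A uniformly random shortest path between two independent uniform vertices uses each edge with probability at most $\ell/(2\bar nm)$. It crosses the cut defined by $A$ with probability at least $2|A||\mathcal H\setminus A|/\bar n^2$. Hence (4) holds with $h=4m/\ell$. In contrast, $\mu_2\le2m(1-\cos(2\pi/\ell))\le4\pi^2m/\ell^2$ and $\mu_{\max}\ge2m$.

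| Rule | Range of the guarantee | Error coefficient |
|---|---|---|
| Robust gossip [2] | requires $b<\pi^2m/\ell^2$ | bound (2) is at least $2b\ell^4/(\pi^4m)$ |
| Rule G, $\beta\to0$ | all $b<2m/\ell$ | $b\ell/(2m-b\ell)$ |
| Rule E | all $b<2m/\ell$ | $b\ell/(4m-b\ell)$ |

The guaranteed tolerance improves by a factor of order $\ell$, and the error bound by a factor of order $\ell^3$.

## 5 CONCLUSIONS

For networks with edge expansion $h$ and Byzantine in-weight $b$, the optimal worst-case limiting error of decentralized non-convex learning is $b\tau^2/(h-b)$ when $2b<h$. Sampling noise, privacy noise of fixed variance, the dimension and the imbalance of the graph do not affect this value. On undirected graphs, polynomial-time gossip tolerates the same number of faults, with an error approaching $2(h-b)/(h-2b)$ times the optimum. It remains open whether polynomial communication and computation suffice for the exact constant, for general directed graphs, or for the spectral guarantee.
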